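# Returning a Stationary Point with Biased, History-Dependent Oracles: A Staircase of Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

High probability bounds for stochastic cubic regularization control the first time that an iterate is $\epsilon$-stationary. We determine the fixed budget of oracle calls needed to *return* such a point, when the dimension is unrestricted and the problem parameters are known. Let $T$ be the noise-free complexity, which is of order $\epsilon^{-3/2}$ for a Lipschitz Hessian and $\epsilon^{-(p+1)/p}$ for a Lipschitz $p$th derivative. An accurate answer has gradient error at most $\epsilon_g$. It also meets a sufficiently small positive tolerance on the value, and tolerances of the usual order on higher derivatives. Errors may be biased and may depend on the history.

Fix the ratio $\epsilon/\epsilon_g$ with $k<(\epsilon/\epsilon_g)^2<k+1$ for an integer $k\ge1$. If each answer can be inaccurate with conditional probability $q\in(0,\frac12)$, the optimal budget for confidence $1-\delta$ is $\Theta(T+T^{1/k}\log(1/\delta))$. If instead at most $K$ answers are inaccurate, the optimal deterministic budget is $\Theta(T+T^{1/k}K)$. Visiting a stationary point costs only $O(T+\log(1/\delta))$ or $O(T+K)$.

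**Keywords:** nonlinear optimization, cubic regularization, probabilistic models, biased oracles, adversarial corruption, high probability, lower bounds.

## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\phi(x),$$
where $\phi$ may be nonconvex and is available only through estimates. We seek an $\epsilon$-stationary point, that is, an $x$ with $\|\nabla\phi(x)\|\le\epsilon$. Tensor norms are operator norms.

**Assumption 1** For an integer $p\ge1$, $\phi\in C^p(\mathbb R^d)$, $D^p\phi$ is $L$-Lipschitz, and $\phi(0)-\inf\phi\le\Delta$.

With exact derivatives, the optimal dimension-free complexity [19, 10, 11] is of order
$$T=\Delta L^{1/p}\epsilon^{-(p+1)/p}.$$
Cubic regularization corresponds to $p=2$.

An oracle call at $x$ returns symmetric tensors $(A_0,\dots,A_p)$. We call the answer *accurate* if
$$\|A_j-D^j\phi(x)\|\le\kappa_j\,\epsilon\,(L/\epsilon)^{(j-1)/p},\qquad j=0,\dots,p.\tag{1}$$
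Here every $\kappa_j$ is positive, and $\kappa_1=\epsilon_g/\epsilon<1$. An inaccurate answer can be anything. We treat two kinds of unreliability.

**Probabilistic oracle (PO($q$)).** Conditionally on the current query and the whole past, the answer is inaccurate with probability at most $q$.

**Corrupted oracle (CO($K$)).** At most $K$ answers in the whole run are inaccurate.

For $p=2$, the tolerances in (1) have orders $\epsilon^{3/2}$, $\epsilon$ and $\epsilon^{1/2}$. These are the orders at which the stochastic cubic regularization method SARC of Scheinberg and Xie [1] works. The condition defining PO($q$) is the submartingale-like condition of [2, 3], on which the analysis in [1] rests. It allows an oracle to have memory, and our lower bounds use that freedom.

**Related work.** Scheinberg and Xie [1] bound the first time at which SARC generates an $\epsilon$-stationary point. Beyond $O(\epsilon^{-3/2})$ iterations, their tail bound decays exponentially. Related hitting time bounds are known for trust region, step search and negative curvature methods [4, 5, 6, 8], also under very unreliable inputs [7]; see [9] for a survey. The method cannot observe this time, so such bounds do not say which point it should return.

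There are two standard remedies. Repeating every call multiplies the cost by $\log(T/\delta)$ or by $K$. Validating a list of candidates, as Ghadimi and Lan [13] do, adds a term quadratic in $\log(1/\delta)$. On the lower bound side, Shyam and Bullins [12] study biased derivatives for guarantees in expectation.

The closest ideas come from selection problems. Grossman and Moshkovitz [14] introduced tests of growing size with moving thresholds to find a biased coin. Gong and Sellke [15] proved that, with independent tosses, the optimal fixed budget has order $\log(1/\delta)(\log\log(1/\delta))^2$. Our validation stage adapts these tests, and our lower bound shares with [15] the idea of a candidate that looks worse the longer it is examined.

We also use backtracking as in noisy search [16], and random hidden directions as in [11]. The corruption budget is that of search with lies [17]. A trade-off between accuracy and a complexity exponent appears in a different problem, selection with imprecise comparisons [18].

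**Our contributions.** We give matching upper and lower bounds for returning a stationary point, in both oracle models and for every $p$. For $p=2$, fixed problem parameters, sufficiently small $\kappa_0>0$ and unrestricted dimension, the optimal budget under PO($q$) is as follows.

| $\epsilon/\epsilon_g$ | Optimal number of calls, up to constants |
|---|---|
| $(1,\sqrt2)$ | $\epsilon^{-3/2}\log(1/\delta)$ |
| $(\sqrt2,\sqrt3)$ | $\epsilon^{-3/2}+\epsilon^{-3/4}\log(1/\delta)$ |
| $(\sqrt3,2)$ | $\epsilon^{-3/2}+\epsilon^{-1/2}\log(1/\delta)$ |
| $(\sqrt k,\sqrt{k+1})$ | $\epsilon^{-3/2}+\epsilon^{-3/(2k)}\log(1/\delta)$ |

For deterministic algorithms under CO($K$), replace $\log(1/\delta)$ by $K+1$. We know of no earlier tight bound in $\delta$ or $K$ for these models.

At any fixed ratio $\epsilon/\epsilon_g$, the failure probability of a returned point therefore decays with a polynomially smaller exponent than the tail of the hitting time. Likewise, no deterministic algorithm withstands a fixed fraction of corrupted answers as $\epsilon\to0$. Given sufficiently accurate values, both obstructions disappear exactly when $\epsilon_g=O(\epsilon/\sqrt{\log T})$.

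The thresholds have a geometric explanation. An accurate answer can conceal a gradient component of length $\epsilon_g$ in a direction that has not been probed. It takes $k+1$ orthogonal components to exceed $\epsilon$. An adversary can disclose one more component whenever the number of visits to a region grows by a factor $\rho$, while invalidating only a $1/\rho$ fraction of its answers. Each disclosure permits descent, so only $O(T)$ disclosures are possible. These constraints balance at $\rho^k\approx T$.

Proofs are given in the appendices.

## 2. Regularization method with backtracking and staged validation

Replacing $\phi(x)$ by $\phi(rx)/(\epsilon r)$, with $r=(\epsilon/L)^{1/p}$, reduces the problem to $\epsilon=L=1$ and $\Delta=T$. The tolerances become $\kappa_j$. We use this normalization from now on.

Fix an integer $b\ge3$. A *call of weight $w$* at $x$ makes $bw$ oracle calls there. It keeps each answer that is within $2\kappa_j$, in every component $j$, of more than half of the answers. It returns the average of those kept, or zero if there are none. We write $f(x)$ for its value component.

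We estimate $\langle\nabla\phi(x),v\rangle$, for a unit vector $v$, by interpolating values at $x+i\kappa_0^{1/(p+1)}v$, $i=0,\dots,p$, and differentiating the interpolant at $x$. This rule is exact for polynomials of degree $p$. Its coefficients are $O(\kappa_0^{-1/(p+1)})$, and the Taylor remainders at these points are $O(\kappa_0)$. So if the value errors are at most $3\kappa_0$, its error is at most
$$\tau=C_p\,\kappa_0^{p/(p+1)},\tag{2}$$
where $C_p$ depends only on $p$.

For $\eta\in(0,1)$, set
$$\kappa=\Big(1+\frac2b\Big)\kappa_1,\qquad h=\frac{\eta}{1+2\sum_{j=2}^p\kappa_j},\qquad \mu=\frac{\eta h}5,$$
$$r_1=\kappa+5\eta,\qquad r_{j+1}=\sqrt{(r_j+2\tau)^2+\kappa^2}.\tag{3}$$

---
**Algorithm 1: Descent with staged validation**

**Initialization:** Choose $b$, $\eta$ and integers $k\ge1$, $\rho\ge2$, $w\ge1$. Set $m=\rho^{k-1}$ and $I=2\lceil3+1/\mu\rceil\rho^k$. Start a stack with $z_0=0$.

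**Descent:** Perform $I$ iterations, each with fresh calls of weight $w$. Let $z_i$ be the top of the stack.

1. **Backtrack:** If $i\ge1$ and $f(z_i)-f(0)>-i\mu$, pop $z_i$ and end the iteration.
2. **Compute a trial point:** Obtain $x^+$ from Algorithm 2 at $z_i$.
3. **Check decrease:** If $f(x^+)-f(0)\le-(i+3)\mu$, push $z_{i+1}=x^+$. Otherwise *record* $x^+$.

**Selection:** Choose $m$ records as candidates: the first $m$ under CO($K$), and a uniformly random subset under PO($q$).

**Validation:** Examine the candidates one at a time. For $j=1,\dots,k-1$, run the following *test* with calls of weight $\rho^jw$. Obtain $A_1$ at the candidate, take a unit vector $v$ with $A_1\in\mathbb Rv$, and estimate the derivative along $v$. Discard the candidate if the estimate exceeds $r_j+\tau$ in absolute value. Return the first candidate that survives all its tests.

**Safeguard:** Return $0$ if there are fewer than $m$ records, if all candidates are discarded, or if the next test would bring the total weight of tests above $4\rho^kw$.

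---
**Algorithm 2: Subroutine for computing $x^+$**

**Input:** A point $x$. Obtain $(A_0,\dots,A_p)$ from a call of weight $w$ at $x$.

**Repeat** at most $\lfloor\eta^{-2}\rfloor+1$ times, and then return $x$:

1. With $P(s)=\sum_{j=1}^pA_j[s]^j/j!$, let $s$ minimize $P(s)+4\eta\|s\|$ over $\|s\|\le h$.
2. If $\|s\|<h$ or $f(x+s)\le A_0-2\eta h$, return $x+s$.
3. Otherwise replace $A_1$ by $A_1+\eta s/h$.

---

**Remark 1** Global minimization is not essential in Algorithm 2. We need only that either $\|s\|=h$ and $P(s)\le-4\eta h$, or $\|s\|<h$ and $\|\nabla P(s)\|\le4\eta$. Step 3 is a perceptron update of the gradient estimate.

**Remark 2** Unlike SARC, the method uses $L$, $\Delta$, the tolerances, and either $K$ or $(q,\delta)$. We count oracle calls only.

## 3. Elements of stochastic analysis

An *operation* is a descent iteration or a test. Its weight is the common weight of its calls, of which there are at most $J=\eta^{-2}+p+5$.

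**Definition 3 (True operation)** A call of weight $w$ is *spoiled* if at least $w$ of its $bw$ answers are inaccurate. An operation is *true* if none of its calls is spoiled, and *false* otherwise.

**Lemma 4** An unspoiled call has error at most $(1+2/b)\kappa_j$ in component $j$. Under CO($K$), the weights of false operations sum to at most $K$. Under PO($q$) with $q\le q_0:=1/(e^2bJ)$, an operation of weight $w$ is false with conditional probability at most $e^{-w}$.

The next lemma handles every $q<\frac12$ without losing a constant factor in the gradient tolerance.

**Lemma 5** Let $q<\frac12$ and $q_0>0$. There is $b'=b'(p,q,q_0)$ such that $b'(1+(p+1)b')$ calls to PO($q$) simulate one call to an oracle PO($q_0$). The new tolerances are $3\kappa_j$ for $j\ne1$, and $\kappa_1+\sqrt{b'}\tau$ for the gradient.

The parameters must satisfy the following conditions.

**Inequality 1** $\quad4\kappa_0\le\mu,\qquad r_k\le1,\qquad\rho^k\ge T.$

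**Proposition 6 (Properties of the process)** Let Assumption 1 hold, with $4\kappa_0\le\mu$ and $r_1\le1$.

(i) A point recorded in a true iteration has gradient norm at most $r_1$.

(ii) In a descent stage of any length with $F$ false iterations, at most $T/\mu+3F$ iterations fail to record a point.

(iii) A true test at stage $j$ keeps a candidate whose gradient norm is at most $r_j$, and discards one whose gradient norm exceeds $r_{j+1}$.

## 4. High probability oracle complexity

**Definition 7** Let $N_{\rm prob}(\delta)$ be the least $N$ with the following property. In every dimension, some randomized algorithm makes at most $N$ calls and returns an $\epsilon$-stationary point with probability at least $1-\delta$, for every $\phi$ satisfying Assumption 1 and every PO($q$). Define $N_{\rm det}(K)$ likewise for deterministic algorithms that always succeed under CO($K$).

**Proposition 8 (Upper bound)** Under Inequality 1, Algorithm 1 with a suitable $w$ gives
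$$N_{\rm det}(K)\le C(\rho^k+\rho K).$$
If $q\le q_0$, it also gives $N_{\rm prob}(\delta)\le C(\rho^k+\rho\log(1/\delta))$. Here $C$ depends only on $b,\eta,p,\kappa_2,\dots,\kappa_p$.

**Proposition 9 (Lower bound)** There is $C>1$, depending only on $p,\kappa_2,\dots,\kappa_p$, for which the following holds. Let $k\ge1$ be an integer with $(k+1)\kappa_1^2>1$, and let $T\ge C^k$. For all $\kappa_0>0$, $K\ge0$, $q\in(0,\frac12)$ and $\delta\in(0,\frac14]$,
$$N_{\rm det}(K)\ge\frac{T+T^{1/k}K}{C},\qquad N_{\rm prob}(\delta)\ge\frac1C\left(T+\frac{T^{1/k}\log(1/\delta)}{\log(8/q)}\right).$$
This remains true if the value $A_0$ is required to meet its tolerance in every answer.

**Theorem 10** Fix $p\ge1$, $q\in(0,\frac12)$, $\kappa_2,\dots,\kappa_p>0$, an integer $k\ge1$, and $\kappa_1$ with
$$k<\kappa_1^{-2}=(\epsilon/\epsilon_g)^2<k+1.$$
There are $\bar\kappa,T_0>0$ such that, for all $0<\kappa_0\le\bar\kappa$, $T\ge T_0$, $K\ge0$ and $\delta\in(0,\frac14]$,
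$$N_{\rm prob}(\delta)=\Theta\big(T+T^{1/k}\log(1/\delta)\big),\qquad N_{\rm det}(K)=\Theta\big(T+T^{1/k}K\big).$$
The numbers $\bar\kappa$, $T_0$ and the implied constants depend only on the fixed quantities.

**Corollary 11** Fix $p$, $q\in(0,\frac12)$ and $\kappa_2,\dots,\kappa_p$, and let $T\ge2$.

(a) For each fixed $\kappa_1<1$ and sufficiently small $\kappa_0$, the descent stage can be run so that it *queries* an $\epsilon$-stationary point within $O(T+K)$ calls under CO($K$). Under PO($q$), it does so within $O(T+\log(1/\delta))$ calls with probability at least $1-\delta$.

(b) There is $c>0$ such that, if $\max\{\kappa_1^2,\kappa_0^{p/(p+1)}\}\le c/\log T$, then $N_{\rm det}(K)=O(T+K)$ and $N_{\rm prob}(\delta)=O(T+\log(1/\delta))$.

(c) Suppose $N_{\rm det}(K)\le A(T+K)$ for all $K$, or $N_{\rm prob}(\delta)\le A(T+\log(1/\delta))$ for all $\delta$. Then $\kappa_1^2\le C_A/\log T$, where $C_A$ depends only on $A$ and the fixed quantities.

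The zeroth order oracle is essential for the exponent in Theorem 10.

**Proposition 12** Suppose that the oracle returns no values. Fix $p,\kappa_1,\dots,\kappa_p$, put $k'=\lfloor\epsilon/(2\epsilon_g)\rfloor$, and let $T$ be sufficiently large. If $k'=0$, no deterministic algorithm with a finite budget succeeds, even for $K=0$. Otherwise $N_{\rm det}(K)=\Omega(T^{1/k'}K)$. Both statements hold already for $d=1$.

**Remark 13**

1. In the setting of Theorem 10, let $N$ exceed a large multiple of $T$. The best failure probability after $N$ calls is then $\exp(-\Theta(N/T^{1/k}))$. The largest tolerable fraction of corrupted answers, $\sup_KK/N_{\rm det}(K)$, is $\Theta(T^{-1/k})$.
2. At $\epsilon=3.5\,\epsilon_g$, each corruption costs $\Theta(T^{1/12})$ calls with sufficiently accurate values, and $\Omega(T)$ calls without values.
3. The oracles of [1] take their accuracy as an input. For oracles with memory, our lower bound applies with $\kappa_j$ the finest tolerances that the algorithm may request. We do not claim it for oracles whose answers are independent and identically distributed given the input.
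4. Our probabilistic lower bound uses a dimension exponential in $T$. The deterministic one needs only dimension $O(N+T)$ against $N$ calls, and holds even with exact values (Appendix C.3).

## References

[1] K. Scheinberg and M. Xie. Stochastic adaptive regularization method with cubics: a high probability complexity bound. OPT workshop, 2022.

[2] A. S. Bandeira, K. Scheinberg and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*, 2014.

[3] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.

[4] S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. *IMA J. Numer. Anal.*, 2018.

[5] B. Jin, K. Scheinberg and M. Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. *SIAM J. Optim.*, 2024.

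[6] L. Cao, A. S. Berahas and K. Scheinberg. First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. *Math. Program.*, 2024.

[7] K. Scheinberg and M. Xie. Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis. arXiv:2511.19411.

[8] A. S. Berahas, R. Bollapragada and W. Dong. Negative curvature methods with high-probability complexity guarantees for stochastic nonconvex optimization. arXiv:2603.03625.

[9] A. S. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086.

[10] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 2017.

[11] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

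[12] A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553.

[13] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[14] O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. arXiv:1509.08123.

[15] X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

[16] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[17] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann and J. Spencer. Coping with errors in binary search procedures. *J. Comput. Syst. Sci.*, 1980.

[18] M. Ajtai, V. Feldman, A. Hassidim and J. Nelson. Sorting and selection with imprecise comparisons. ICALP, 2009.

[19] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

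## Appendix A. Proofs of Lemmas 4 and 5

**Proof of Lemma 4** In an unspoiled call, the accurate answers form a majority, so all of them are kept. Every kept answer is within $2\kappa_j$ of an accurate one, and hence has error at most $3\kappa_j$. Less than a $1/b$ fraction of the kept answers are inaccurate. Averaging gives the error bound.

A false operation of weight $w$ contains at least $w$ inaccurate answers, which proves the claim for CO($K$). Under PO($q$), a union bound shows that its conditional probability of being false is at most $J\binom{bw}{w}q^w\le J(ebq)^w\le e^{-w}$. ∎

**Proof of Lemma 5** Call the oracle $b'$ times at $x$, and choose an answer within $2\kappa_j$, in every component, of a majority of the answers. If a majority is accurate, this answer has errors at most $3\kappa_j$.

Take an orthonormal basis of the span of the $b'$ gradient answers. Estimate the derivative along each basis vector by interpolation, obtaining every value by the same majority rule. Suppose all majorities are accurate. By (2), we then know the projection of $\nabla\phi(x)$ onto the span to within $\sqrt{b'}\tau$. The span contains an accurate gradient answer, so this projection is within $\kappa_1$ of $\nabla\phi(x)$. Return its estimate as the gradient.

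By the Azuma–Hoeffding inequality, some majority fails with conditional probability at most $(1+(p+1)b')e^{-2b'(1/2-q)^2}$. This is at most $q_0$ for large $b'$. ∎

## Appendix B. Lemmas and the proofs of Propositions 6 and 8

**Lemma 14** Under the hypotheses of Proposition 6, in a true iteration Algorithm 2 returns a point with $\|\nabla\phi(x^+)\|\le r_1$ or $\phi(x^+)\le\phi(x)-5\mu$.

**Proof** Put $e=\nabla\phi(x)-A_1$ and
$$Q(s)=\phi(x+s)-\phi(x)-P(s)-\langle e,s\rangle.$$
Updating $A_1$ does not change $Q$. Taylor's theorem and Lemma 4 give $\|\nabla Q(s)\|\le(1+2\sum_{j=2}^p\kappa_j)\|s\|$ for $\|s\|\le1$. Hence $\|\nabla Q(s)\|\le\eta$ and $|Q(s)|\le\eta h/2$ for $\|s\|\le h$. Differences of value estimates have error at most $4\kappa_0\le\mu$.

If Step 3 is reached, then $\|s\|=h$ and $P(s)\le-4\eta h$. Therefore
$$\langle e,s\rangle\ge(-2\eta h-\mu)+4\eta h-\eta h/2\ge\eta h.$$
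The update replaces $e$ by $e-\eta s/h$, which lowers $\|e\|^2$ by at least $\eta^2$. Initially $\|e\|\le\kappa\le1$, so the subroutine returns in Step 2, with $\|e\|\le\kappa$.

If $\|s\|<h$, then $\|\nabla P(s)\|\le4\eta$, and so $\|\nabla\phi(x+s)\|\le\kappa+5\eta=r_1$. Otherwise $\phi$ decreases by at least $2\eta h-\mu\ge5\mu$. ∎

### B.1. Proof of Proposition 6

(i) A true iteration that does not pop has $\phi(z_i)-\phi(0)\le-(i-1)\mu$. If also $\phi(x^+)\le\phi(z_i)-5\mu$, then $f(x^+)-f(0)\le-(i+3)\mu$ and $x^+$ is pushed. A recorded point thus satisfies the first alternative of Lemma 14.

(ii) An entry $z_i$ pushed by a true iteration satisfies $\phi(z_i)-\phi(0)\le-(i+1)\mu$. So $i\le T/\mu$, and no true iteration pops this entry.

Every pop is therefore false, or removes an entry pushed by a false iteration. There are at most $F$ pops. The final height of the stack is at most $T/\mu+F$, so there are at most $T/\mu+2F$ pushes. All other iterations record a point.

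(iii) Let $g$ be the gradient at the candidate. Its distance from $\mathbb Rv$ is at most $\|g-A_1\|\le\kappa$. Hence
$$\|g\|^2-\kappa^2\le\langle g,v\rangle^2\le\|g\|^2.$$
The claim follows from (2) and (3). ∎

### B.2. Proof of Proposition 8

With the safeguard, the algorithm always makes at most $bJ(I+4\rho^k)w\le C\rho^kw$ oracle calls. Consider the run without the cap on the weight of tests, and the following events.

- $\mathcal E_1$: at most $\rho^k$ iterations are false.
- $\mathcal E_2$: fewer than $m/2$ candidates come from false iterations.
- $\mathcal E_3$: the total weight $W$ of false tests is less than $mw$.

**These events imply success.** By $\mathcal E_1$ and Proposition 6(ii), there are at least $I/2\ge m$ records. Each test has weight at least $2w$, so fewer than $m/2$ candidates undergo a false test. Some candidate therefore comes from a true iteration and undergoes no false test. By Proposition 6(i) and (iii), it cannot be discarded. So a candidate is returned.

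If $k=1$, then $m=1$ and that candidate has gradient norm at most $r_1\le1$. If $k\ge2$, its last test has weight $mw>W$ and is true. Its gradient norm is then at most $r_k\le1$.

It remains to check that the cap is not reached. Candidates discarded at stage 1 use total weight at most $m\rho w=\rho^kw$. If a candidate is discarded at stage $j\ge2$, its test at stage $j-1$ or $j$ is false, by Proposition 6(iii). It uses weight at most $2\rho^jw$, which is at most $2\rho$ times the weight of that false test. Together these candidates use at most $2\rho W<2\rho^kw$. The returned candidate uses at most $2mw\le\rho^kw$. The total is at most $4\rho^kw$.

**The corrupted oracle.** Take $w=\lfloor2K/m\rfloor+1$. By Lemma 4, fewer than $m/2$ iterations are false and $W\le K<mw$. All three events hold, and $\rho^kw\le\rho^k+2\rho K$.

**The probabilistic oracle.** Take $w=\lceil2I/\rho^k+4\log(3/\delta)/m\rceil$, so that $w\ge16$. By Lemma 4, any specified $i$ iterations are all false with probability at most $e^{-wi}$. Thus
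$$\mathbb P(\mathcal E_1^c)\le2^Ie^{-w\rho^k}\le e^{-mw/4}.$$

Put $i=\lceil m/2\rceil$. Given a descent stage satisfying $\mathcal E_1$, any specified $i$ iterations all supply candidates with probability at most $(2m/I)^i$. Hence
$$\mathbb P(\mathcal E_1\setminus\mathcal E_2)\le\binom Ii e^{-wi}\Big(\frac{2m}{I}\Big)^i\le(4e^{1-w})^i\le e^{-mw/4}.$$

Finally, conditioning successively on the $m(k-1)$ possible tests gives
$$\mathbb E\,e^{W/2}\le\prod_{j=1}^{k-1}\big(1+e^{-\rho^jw/2}\big)^m\le e^m.$$
So $\mathbb P(\mathcal E_3^c)\le e^{m-mw/2}\le e^{-mw/4}$. The failure probability is at most $3e^{-mw/4}\le\delta$, and $\rho^kw\le C(\rho^k+\rho\log(1/\delta))$. ∎

## Appendix C. Lemmas and the proof of Proposition 9

In this appendix, $C$ denotes constants depending only on $p,\kappa_2,\dots,\kappa_p$.

### C.1. The hard functions

Fix integers $k,M\ge1$ and a number $\theta$ with $1<\theta\sqrt{k+1}\le2$. Consider the complete $(k+1)$-ary tree of depth $M+1$. The children of a node $a$ are $a1,\dots,a(k+1)$. Let $V$ be the set of nodes other than the root. A *labeling* assigns $n(a)\in\{0,\dots,k+1\}$ to each node, with $n(a)=0$ at leaves.

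For $y\in\mathbb R^V$, define a node $a(y)$ as follows. Start at the root, and keep moving to the first child $c$ with $y_c>2$. Stop when there is none.

Fix four smooth functions on $\mathbb R$:

- $\psi_-$ vanishes on $[-1,\infty)$, has derivative in $[-1,0]$, and has derivative $-1$ on $(-\infty,-2]$.
- $\psi_+$ vanishes on $(-\infty,1]$. Its derivative lies in $[0,1]$, is supported in $[1,3]$, and equals $1$ at $2$.
- $\gamma$ takes values in $[0,1]$, equals $1$ on $(-\infty,\frac14]$, and vanishes on $[\frac12,\infty)$.
- $\omega\le4$ is the identity on $(-\infty,3]$ and is constant on $[4,\infty)$.

Let $\psi=\psi_--\psi_+$. It is nonincreasing and vanishes on $[-1,1]$. Put
$$S(y)=\sum_{c\in V}\psi'(y_c)^2,\qquad B(y)=\sum_{c\in V}\psi_+(y_c),$$
$$\Psi_n(y)=\Lambda\sum_{c\in V}\psi_-(y_c)-\Lambda M\,\omega\Big(\frac{B(y)}M\Big)-\theta\,\gamma(S(y))\sum_{j=1}^{n(a(y))}y_{a(y)j}.\tag{4}$$

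**Lemma 15** One can choose $\Lambda\le Ck$ so that the following holds for every labeling.

(a) $\Psi_n$ is smooth, $\Psi_n(0)=0$, $\Psi_n\ge-CkM$, and $\|D^j\Psi_n\|\le Ck$ for $2\le j\le p+1$. The derivatives of $\gamma\circ S$ up to order $p+1$ are bounded by $C$.

(b) If at most $M$ coordinates of $y$ exceed $1$ and $n(a(y))=k+1$, then $\|\nabla\Psi_n(y)\|\ge\theta\sqrt{k+1}$.

**Proof** (a) The node $a(y)$ is locally constant off the hyperplanes $\{y_c=2\}$. On these hyperplanes $S\ge1$, so the last term of (4) vanishes near them. This proves smoothness.

For $j\ge2$, the $j$th derivatives of $S$, $B$ and $\sum_c\psi_-(y_c)$ are diagonal tensors with bounded entries. Their operator norms are thus at most $C$. Also $\|\nabla S\|\le C\sqrt S$, so the chain rule bounds the derivatives of $\gamma\circ S$.

Where $S\le\frac12$, each child $c$ of $a(y)$ has $|y_c|<2$. The last term of (4), and its derivatives up to order $p+1$, are therefore bounded by $C_0k$ for a constant $C_0$. Set $\Lambda=2C_0k+4$.

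Since $\psi_+\ge0$ has bounded second derivative, $(\psi_+')^2\le C\psi_+$. Hence $\|\nabla B\|\le C\sqrt M$ wherever $B\le4M$. A derivative of order $j\ge2$ of $M\omega(B/M)$ is a sum of products of $M^{1-i}\omega^{(i)}(B/M)$ with $i$ derivatives of $B$. The term with $i=1$ is bounded by $C$. Those with $i\ge2$ are bounded by $CM^{1-i/2}\le C$. Finally, $\Psi_n\ge-4\Lambda M-C_0k$.

(b) Here $B(y)\le2M$, so near $y$ the first two terms of (4) equal $\Lambda\sum_c\psi(y_c)$. Their gradient has norm $\Lambda\sqrt{S(y)}$. If $S(y)>\frac14$, then $\|\nabla\Psi_n(y)\|\ge\Lambda/2-C_0k=2$. Otherwise, each of the $k+1$ children $c$ of $a(y)$ satisfies
$$\partial_c\Psi_n(y)=\Lambda\psi'(y_c)-\theta\le-\theta.\qquad∎$$

Next we make distant queries useless. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\xi$ be smooth, with $\xi=0$ on $[0,1]$, $0\le\xi'\le1$, and $\xi'=1$ on $[2,\infty)$. Put
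$$\Lambda_0=\max_n\sup_y\|\nabla\Psi_n(y)\|<\infty,\qquad\Lambda_1=\Lambda_0(1+3\|\chi'\|_\infty)+2.$$
For a matrix $U$ with columns $u_c\in\mathbb R^d$, $c\in V$, define
$$\Phi_{n,U}(x)=\chi(\|x\|/R)\,\Psi_n(U^\top x)+\Lambda_1R\,\xi(\|x\|/R).$$

**Lemma 16** There is $R\ge1$, independent of $d$, such that the following holds whenever $U$ has orthonormal columns. We have $\Phi_{n,U}(0)=0$, $\Phi_{n,U}\ge-CkM$, and $\|D^j\Phi_{n,U}\|\le Ck$ for $2\le j\le p+1$. Moreover, $\|\nabla\Phi_{n,U}(x)\|>1$ if $\|x\|\ge2R$, or if $y=U^\top x$ satisfies the hypotheses of Lemma 15(b).

**Proof** The first two claims follow from Lemma 15(a). The $j$th derivatives of $\chi(\|x\|/R)$ and $\xi(\|x\|/R)$ are $O(R^{-j})$ for $j\ge1$, uniformly in $d$. On the support of the cutoff, $|\Psi_n(y)|\le3R\Lambda_0$. So for $j\ge2$, every term of $D^j\Phi_{n,U}$ other than $\chi\,D^j(\Psi_n\circ U^\top)$ tends uniformly to zero as $R\to\infty$.

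For $\|x\|\ge2R$, the choice of $\Lambda_1$ gives gradient norm at least $2$. For $\|x\|<2R$, the gradient is $U\nabla\Psi_n(y)+\nu x$ with $0\le\nu\le\Lambda_1/R$. By (4), $y_c\,\partial_c\Psi_n(y)\ge0$ whenever $|y_c|>3$. Thus $\langle\nabla\Psi_n(y),y\rangle\ge-3\Lambda_0\sqrt{|V|}$, and
$$\|\nabla\Phi_{n,U}(x)\|^2\ge\theta^2(k+1)-6\Lambda_0\Lambda_1\sqrt{|V|}/R.$$
This exceeds $1$ for large $R$. ∎

The objective will be $\phi(x)=\ell\,\Phi_{n,U}(x/\ell)$, where $\ell=Ck$ with $C$ large. This stretching preserves gradient norms and multiplies $j$th derivatives by $\ell^{1-j}$. Assumption 1 holds if we take
$$M=M_k:=\lfloor T/(C_1k^2)\rfloor\tag{5}$$
for a large constant $C_1$. Below we work in the variables of $\Phi$, and "accurate" means accurate after stretching.

### C.2. A game that reveals directions gradually

Fix an algorithm with at most $N$ calls, and draw $U$ uniformly among matrices with orthonormal columns. Give each node a nondecreasing *level function* $\lambda_a:\mathbb N\to\{0,\dots,k+1\}$, equal to zero at leaves. These functions may be random, but are independent of $U$ and of the algorithm's random seed.

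The game keeps a set $\mathcal R\subseteq V$ of *revealed* nodes, initially empty. Let $U_{\mathcal R}$ be $U$ with the other columns set to zero. A query $x$ *visits* the node $a=a(U_{\mathcal R}^\top x)$. If this is the $t$th visit to $a$, put $\lambda=\lambda_a(t)$ and add $a1,\dots,a\lambda$ to $\mathcal R$. The answer consists of the value and derivatives at $x$ of $\Phi_{\lambda,U_{\mathcal R}}$. Here $\lambda$ stands for the labeling equal to $\lambda$ at every non-leaf node.

At the end, let $v_a$ be the number of visits to $a$. For the output $\hat x$, put $a^*=a(U_{\mathcal R}^\top\hat x)$. Visited nodes and $a^*$ have depth at most $|\mathcal R|$, so they are not leaves when $|\mathcal R|\le M$.

For $\zeta\in(0,1)$, let $\mathcal H$ be the following event: every query or output $x$ with $\|x\|\le3R$ has $|\langle u_c,x\rangle|\le\zeta$ for all nodes $c$ not revealed before $x$ was chosen.

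**Lemma 17** For sufficiently small $\zeta$ and then sufficiently large $d$, we have $\mathbb P(\mathcal H)\ge\frac34$. On $\mathcal H$, the following holds for every labeling $n$.

(a) Consider a visit to $a$ at level $\lambda\le n(a)$. The reported value meets its tolerance for $\Phi_{n,U}$. The answer is exact if $\lambda=n(a)$. It is accurate if $\lambda=n(a)-1$ and $\theta<\kappa_1$.

(b) If $|\mathcal R|\le M$ at the end and $n(a^*)=k+1$, then $\|\nabla\Phi_{n,U}(\hat x)\|>1$.

**Proof** The game depends on $U$ only through the columns revealed so far. Given the level functions and the past, an unrevealed column is therefore uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality and a union bound give
$$\mathbb P(\mathcal H^c)\le\frac{9R^2|V|(N+1)}{\zeta^2(d-|V|)},$$
which is at most $\frac14$ for large $d$.

(a) If $\|x\|>3R$, the answer is exact. Otherwise all previously unrevealed coordinates lie in $(-1,1)$, where they do not affect $\psi_-$, $S$, $B$ or $a(\cdot)$. For $x'$ near $x$, it follows that
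$$\Phi_{n,U}(x')-\Phi_{\lambda,U_{\mathcal R}}(x')=-\theta\,\chi(\|x'\|/R)\,\gamma(S(U^\top x'))\sum_{\lambda<j\le n(a)}\langle u_{aj},x'\rangle.$$
The nodes in this sum are unrevealed, because levels are nondecreasing. After stretching, the value error is at most $\ell\theta(k+1)\zeta$, which is at most $\kappa_0$ for small $\zeta$.

If $\lambda=n(a)$, the sum is empty. If $\lambda=n(a)-1$, it has one term. The gradient error is then at most $\theta(1+C\zeta)$, which is at most $\kappa_1$ for small $\zeta$. The error in order $j\ge2$ is at most $C\ell^{1-j}\le\kappa_j$, by the choice of $\ell$.

(b) If $\|\hat x\|\ge2R$, apply Lemma 16 directly. Otherwise at most $M$ coordinates of $U^\top\hat x$ exceed $1$ and $a(U^\top\hat x)=a^*$, so Lemma 16 applies again. ∎

### C.3. Proof of Proposition 9

Suppose an algorithm with budget $N$ meets either guarantee in Definition 7.

**The term $T$.** This term is known [11], but we need it with the constant in (5). Use the construction with $k=1$ and $\theta=1$, and let all non-leaf labels and levels be $2$. On $\mathcal H$, the game coincides with the exact oracle. If $2N\le M_1$, Lemma 17(b) shows that the algorithm fails with probability at least $\frac34$, averaged over $U$. Hence $N>M_1/2$.

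**The schedule.** Return to the given $k$. Choose $\theta<\kappa_1$ with $1<\theta\sqrt{k+1}\le2$, and put $M=M_k$ and $\rho=(M/20)^{1/k}$. Since $k^2\le4^k$, the hypothesis $T\ge C^k$, with $C$ large, gives $\rho\ge2$ and $\rho\ge T^{1/k}/C$. Define
$$t_j=N\rho^{\,j-k-1}\quad(1\le j\le k),\qquad\sigma(t)=\#\{j:t_j<t\}.$$
We have $t_1\ge1$, because $N>M_1/2\ge\rho^k$. At most $N/t_j$ nodes receive more than $t_j$ visits, so in any play of the game
$$\sum_a\sigma(v_a)\le\sum_{j=1}^kN/t_j\le2\rho^k.\tag{6}$$

Set $n^*(a^*)=k+1$, and $n^*(a)=\sigma(v_a)$ for other nodes. If $a\ne a^*$ and $n^*(a)=j\ge2$, then $t_{j-1}=t_j/\rho<v_a/\rho$. Since $t_k=N/\rho$, we obtain
$$\sum_{a:\,n^*(a)\ge2}t_{n^*(a)-1}\le2N/\rho.\tag{7}$$

**The corrupted oracle.** Play with $\lambda_a=\sigma$ at all non-leaf nodes. By (6), $|\mathcal R|\le M$. Fix a matrix $U$ for which $\mathcal H$ holds, and take the objective with labeling $n^*$.

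By Lemma 17(a), the $t$th visit to $a$ can be answered inaccurately only if $\sigma(t)\le n^*(a)-2$, that is, only if $t\le t_{n^*(a)-1}$. By (7), at most $2N/\rho$ answers are inaccurate. By Lemma 17(b), the output is not stationary. A successful algorithm must therefore have $N>\rho K/2$.

To obtain the stronger form in Remark 13(4), choose each column when it is revealed, orthogonal to all earlier columns and all queries so far. Choose the remaining children of $a^*$ in the same way at the end, also orthogonal to $\hat x$, and set all other columns to zero. Use $\Psi_n(U^\top x)$ in place of $\Phi_{n,U}(x)$ throughout. Unrevealed coordinates are then exactly zero, so values are exact. At the output, $\nabla\Psi_{n^*}$ is supported on nonzero columns, so Lemma 15(b) still applies. Dimension $N+M+k+2$ suffices.

**The probabilistic oracle.** Against a randomized algorithm, the labeling must be chosen in advance. For each non-leaf node $a$ and each $j\in\{2,\dots,k+1\}$, *mark* the pair $(a,j)$ with probability $2^{-j-1}$. Also draw a positive integer $G_{a,j}$ with $\mathbb P(G_{a,j}>t)=q^t$ for $t=0,1,\dots$. All these choices are independent. Define
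$$n(a)=\max\big(\{1\}\cup\{j:(a,j)\text{ is marked}\}\big),$$
$$Z_{a,j}=\begin{cases}G_{a,j}&\text{if }(a,j)\text{ is marked and }G_{a,j}\le t_{j-1},\\ \infty&\text{otherwise,}\end{cases}$$
$$\lambda_a(t)=\max\big(\{\sigma(t)\}\cup\{j-1:Z_{a,j}\le t\}\big).$$

The actual oracle for $\Phi_{n,U}$ follows the game until a query violates the condition in $\mathcal H$ or has level greater than its node's label. From that query on, it answers exactly.

We first check that, for fixed marks and $U$, this is a PO($q$). By Lemma 17(a), an inaccurate answer at the $t$th visit to $a$ requires $\lambda_a(t)\le j-2$, where $j=n(a)$. This forces $t\le t_{j-1}$ and $Z_{a,j}>t$, and hence $G_{a,j}>t$. Generate $G_{a,j}$ by tossing a fresh coin at every visit to $a$. The inaccurate answer then requires an outcome of the current coin that has probability $q$.

Next we bound the number of nodes revealed in the game. By (6),
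$$|\mathcal R|\le2\rho^k+\sum_{a\text{ visited, non-leaf}}(n(a)-1).$$
Whether $a$ is ever visited is independent of its marks, since they matter only from its first visit on. Also $\mathbb E[n(a)-1]\le\sum_{j\ge2}(j-1)2^{-j-1}=\frac12$. Every visited node is the root or is revealed, so
$$\mathbb E|\mathcal R|\le2\rho^k+\tfrac12(1+\mathbb E|\mathcal R|).$$
Thus $\mathbb E|\mathcal R|\le5\rho^k=M/4$. By Markov's inequality and Lemma 17, the event $\mathcal G=\mathcal H\cap\{|\mathcal R|\le M\}$ has probability at least $\frac12$.

Now condition on $U$, all the $Z_{a,j}$, and the algorithm's seed. These determine the game, the event $\mathcal G$ and $n^*$. The marks remain independent. A pair with $Z_{a,j}<\infty$ is certainly marked. A pair with $Z_{a,j}=\infty$ is marked with conditional probability at least
$$2^{-j-1}q^{t_{j-1}}\ge(q/8)^{t_{j-1}},$$
where we used $t_{j-1}\ge2^{j-2}\ge(j+1)/3$.

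On $\mathcal G$, it follows from (7) that all pairs $(a,n^*(a))$ with $n^*(a)\ge2$ are marked with conditional probability at least $(q/8)^{2N/\rho}$. In that case $n\ge n^*$. Every level used at $a$ is then at most $\max\{\sigma(v_a),n(a)-1\}\le n(a)$, so the actual oracle follows the game to the end. Moreover $n(a^*)=k+1$, and the output is not stationary by Lemma 17(b).

Averaging over the marks and $U$, some fixed instance has failure probability at least $\frac12(q/8)^{2N/\rho}$. For $\delta\le\frac14$, this gives
$$N\ge\frac{\rho\log(1/\delta)}{4\log(8/q)}.$$
Combining each of the two bounds with $N>M_1/2$ proves the stated inequalities. By Lemma 17(a), every oracle used here always reports values within tolerance. ∎

## Appendix D. Proofs of Theorem 10, Corollary 11 and Proposition 12

**Proof of Theorem 10** The lower bounds are Proposition 9.

For the upper bounds, take $\rho=\lceil T^{1/k}\rceil$. By (3), $r_k\to\sqrt k\,\kappa_1<1$ as $b\to\infty$ and $\eta,\kappa_0\to0$. Fix $b$ and $\eta$, and then $\bar\kappa$, so that Inequality 1 holds. Proposition 8 gives the bound on $N_{\rm det}$.

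For $N_{\rm prob}$, fix $\kappa_1'\in(\kappa_1,k^{-1/2})$. Choose $b$ and $\eta$ in the same way for the tolerances $\kappa_1'$ and $3\kappa_j$, $j\ne1$. These choices determine $q_0$ and the number $b'$ in Lemma 5. Decrease $\bar\kappa$ so that Inequality 1 holds for the new tolerances and $\sqrt{b'}\tau\le\kappa_1'-\kappa_1$. Apply Proposition 8 to the simulated oracle. ∎

**Proof of Corollary 11** Under PO($q$), we first apply Lemma 5 in parts (a) and (b).

(a) Choose the parameters so that $r_1\le1$. By Proposition 6, among $i$ iterations of which $F$ are false, at least $i-T/\mu-4F$ record a stationary point. Recorded points have been queried. Under CO($K$), take $w=1$, so that $F\le K$. Under PO($q$), take $w=16$, so that $\mathbb P(F\ge i/8)\le2^ie^{-2i}\le e^{-i}$. Any $i>\max\{2T/\mu,\log(1/\delta)\}$ then suffices.

(b) Take $b=3$, $\eta=1/20$, $\rho=2$ and $k=\lceil\log_2T\rceil$. Then $b'$ is a constant. With or without Lemma 5, both $\tau$ and $\kappa^2$ are $O(c/\log T)$. For small $c$, we have $r_1\le\frac12$, $\tau\le1$, and the first condition of Inequality 1. While $r_j\le1$, (3) gives $r_{j+1}^2\le r_j^2+8\tau+\kappa^2$. So $r_k\le1$ for small $c$, and Proposition 8 applies.

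(c) Let $k=\lfloor\kappa_1^{-2}\rfloor$. Either $T<C^k$, or Proposition 9 applies. In the second case, letting $K\to\infty$ or $\delta\to0$ gives $T^{1/k}\le CA\log(8/q)$. In both cases $\kappa_1^2\le1/k\le C_A/\log T$. ∎

**Proof of Proposition 12** Let $\beta\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{a\in\mathbb Z}\beta(x-a)=1$. A query $x\in\mathbb R$ visits the two integers $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$. For $\rho\ge2$, use the schedule of Appendix C.3 with $(2N,k')$ in place of $(N,k)$. Let $\lambda_a$ be $\sigma$ of the current number of visits to $a$. Answer as though the derivative of the objective were
$$-\kappa_1\sum_a(2\lambda_a+1)\beta(x-a).$$

At the end, set $n^*(a)=k'+1$ for $a\in\{\lfloor\hat x\rfloor,\lfloor\hat x\rfloor+1\}$, and $n^*(a)=\sigma(v_a)$ elsewhere. Define
$$\Phi'(x)=-2\kappa_1\sum_an^*(a)\beta(x-a).$$
Then $|\Phi'(\hat x)|=2\kappa_1(k'+1)>1$.

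If $n^*(a)-\lambda_a\in\{0,1\}$ at both visited integers, the gradient error is at most $\kappa_1$ and the higher-order errors are bounded. Stretching by a constant factor makes such answers accurate and makes the $p$th derivative $1$-Lipschitz. As in (6), the total decrease of the objective is $O(\rho^{k'})$.

If $k'=0$, then $\sigma=0$ and all answers are accurate, so the algorithm fails without any corruption. If $k'\ge1$, Assumption 1 allows $\rho=cT^{1/k'}$ for a constant $c>0$. The count in (7), now with two output nodes and $2N$ visits, gives at most $6N/\rho$ inaccurate answers. Success therefore requires $N>\rho K/6$. ∎
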